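# Robust Subspace Tracking at High Rank with Missing Data and Gaussian Factors: A Polynomial-Time Algorithm and a Nearly Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—** How many adversarial outliers can an efficient subspace tracker remove? We consider a window of $T$ vectors in $\mathbb R^n$ generated by a Gaussian basis of rank $r$ and Gaussian coefficients. Let $N=\max(n,T)$. Entries are observed at random, at least $Cr\log^3N$ per row and column on average, and an adversary corrupts a fraction $\alpha$ of them in each row and column. For fixed $\kappa>0$ and $r\le N^{1-\kappa}$, we give a polynomial-time algorithm that recovers the subspace without initialization when $\alpha\lesssim\min(1,\sqrt N/r)/\log^2N$. It is stable under noise and drift, and loses at most a further factor $N^{\kappa/2}$ at higher ranks. Earlier guarantees, which assume only incoherence, require $\alpha=O(1/r)$. With unlimited computation a constant $\alpha$ can be tolerated. However, assuming hardness of the planted sparse vector problem, no polynomial-time algorithm succeeds when $\alpha r\ge N^{1/2+\kappa}$. We also prove an unconditional lower bound for low-degree polynomial tests.

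## I. Introduction

PETRELS-ADMM [1] tracks a subspace from incomplete and corrupted vectors by alternating between outlier removal and a subspace update. Its analysis concerns the convergence of a nonconvex objective. It does not say how many outliers can be tolerated, or how many vectors are needed to find a new subspace. We address these questions for all polynomial-time algorithms under a Gaussian model. Our main interest is the regime $r>\sqrt N$, where the computational and statistical answers separate.

### A. Problem Formulation

In a window of length $T$ we observe
$$x_t=P_t(Uw_t+v_t)+s_t,\qquad t=1,\dots,T .$$
Here $U\in\mathbb R^{n\times r}$ is the basis, $P_t$ is a known diagonal mask, $s_t$ contains the outliers, and $v_t$ is an arbitrary perturbation. If the basis drifts, $U$ is its latest value and $v_t$ includes $(U_t-U)w_t$. In matrix form,
$$X=P_\Omega(L+V)+S,\qquad L=UW^\top, \tag{1}$$
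where $W$ has rows $w_t^\top$ and $\Omega$ is the observed set. The parameters $r,p,\alpha$ are known, and $N=\max(n,T)$.

- **(A-1)** The entries of $U$ and $W$ are independent $\mathcal N(0,1)$. Independently, each position belongs to $\Omega$ with probability $p$.
- **(A-2)** $S$ is *admissible*: it is supported in $\Omega$, with at most $\alpha pn$ nonzero entries per column and $\alpha pT$ per row. Both $S$ and $V$ may depend on $U,W,\Omega$.
- **(A-3)** $p\min(n,T)\ge C_0\,r\log^3N$, for a large absolute constant $C_0$.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral (or Euclidean), Frobenius, nuclear and largest-entry norms. The principal angles between the estimated and true subspaces are denoted by $\Theta$.

### B. Main Results

**Theorem 1.** *Assume (A-1) and (A-3), fix $\kappa\in(0,1)$, and let $N$ be large enough.*

*(a) There is $c_\kappa>0$ with the following property. Suppose that*
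$$\alpha\le\begin{cases}c_\kappa\min(1,\sqrt N/r)/\log^2N,& r\le N^{1-\kappa},\\ c_\kappa/(\sqrt r\log N),& r>N^{1-\kappa}.\end{cases} \tag{2}$$
*Then with probability $1-O(1/N)$, simultaneously for all admissible $S$ and all $V$, $m$ iterations of the algorithm in Section II give*
$$\|\widehat L-L\|_F\le C\Big(2^{-m}\sqrt{rnT}+\frac{\|P_\Omega V\|_F}{\sqrt p}\Big),\qquad \|\sin\Theta\|_F\le\frac{4\|\widehat L-L\|_F}{\sqrt{nT}} . \tag{3}$$
*The running time is polynomial in $N^{1/\kappa}$, $m$ and the input length.*

*(b) An exponential-time variant has the same guarantee whenever $\alpha\le c_0$, for an absolute constant $c_0>0$.*

In particular, $\alpha\le N^{-\kappa}\min(1,\sqrt N/r)$ suffices for polynomial time at every rank allowed by (A-3).

The converse uses the planted sparse vector problem [2], [3]. Under $\mathsf P_0$, an $n_0\times d$ matrix has independent $\mathcal N(0,1)$ entries. Under $\mathsf P_1$, it equals $[\,G\;\;a\,]\,O$, with three independent components: $G$ is an $n_0\times(d-1)$ standard Gaussian matrix, $O$ is Haar orthogonal, and the entries of $a$ are independent with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$.

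**Hypothesis (PSV).** *Fix $\kappa>0$. If $d\le n_0/2$, $\rho\le1/10$ and $\rho d\ge n_0^{1/2+\kappa}$, then every randomized polynomial-time test distinguishes $\mathsf P_0$ from $\mathsf P_1$ with advantage $o(1)$.*

Spectral methods reach $\rho d\approx\sqrt{n_0}$, and low-degree lower bounds indicate that this is the limit [3]. Lattice reduction solves variants with discrete nonzero entries [4], but is not known to apply to Gaussian ones.

**Theorem 2.** *Assume (A-1), (A-3), $V=0$, $\alpha\le c_0$ and $\alpha r\ge\sqrt N$, and let $N\to\infty$. There is a random $S$, independent of $U,W$ and admissible with probability $1-o(1)$, with the following properties.*

*(a) Let $X_0$ be an outlier-free window of rank $r+1$. Every polynomial $f$ of degree at most $\ell\le\alpha r/(23\sqrt N)$, with coefficients that may depend on $\Omega$, satisfies*
$$|\mathbb Ef(X)-\mathbb Ef(X_0)|\le\frac{16\,\ell\sqrt N}{\alpha r}\sqrt{\operatorname{Var}f(X_0)} .$$

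*(b) If (PSV) holds and $\alpha r\ge N^{1/2+\kappa}$ for a fixed $\kappa>0$, then every polynomial-time algorithm that outputs an $r$-dimensional subspace has $\|\sin\Theta\|>1/2$ with probability $1-o(1)$.*

Thus, under (PSV), the computational threshold is $\alpha r=N^{1/2+o(1)}$. For example, take $p$ constant, $r=n^{3/4}$ and $\alpha=n^{-1/8}$. A new subspace is determined by $n^{3/4+o(1)}$ vectors, whereas the shortest window from which it can be found efficiently has length $n^{5/4+o(1)}$. Our algorithm stores the window and solves large semidefinite programs. It is meant to locate this limit rather than to run in real time.

### C. Related Works

For adversarial supports, the guarantees for robust PCA [5], [6], [7] and robust matrix completion [8] need $\alpha=O(1/r)$. Provable trackers impose this restriction on each vector [9]. These results cover all incoherent matrices, a larger class than (A-1). Within (A-1), Theorem 1 improves the tolerance by a factor of nearly $\min(r,\sqrt N)$. A constant density is known to be tolerable for uniformly random supports [10].

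On the negative side, Chen [11] derives hardness from planted clique for matrices that lack joint incoherence. Hardt and Moitra [12] treat corruption of entire vectors. In Theorem 2 the low-rank matrix is a typical Gaussian one and the corruption is entrywise.

The closest technical work is that of Diakonikolas, Hopkins, Pensia and Tiegel [13]. They certify sparse singular values of Gaussian matrices by sums of squares, up to essentially the same threshold. Lemma 1 is a version of their result, proved here in the form that we need. The main new step is to turn such a certificate, for just one of the two factors, into a global recovery algorithm from incomplete data.

## II. Proposed Algorithm

The model is invariant under transposition, so in proving Theorem 1 we assume $n\le T=N$. Put
$$\sigma=\sqrt{nT},\qquad M=C_1\sqrt r\log N,$$
with $C_1$ as in Proposition 1 of Section VII. That proposition also lists the regularity properties (R-1)–(R-3) used below.

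A small absolute constant $\delta\le1/2$ is fixed in Section V. It determines $\beta=\beta(\delta)$ in Proposition 1, and then $c_0$ and $C_0$. The letters $C,c$ denote absolute constants that do not depend on $\delta$. Let $q$ be the smallest power of two with $q\ge4/\kappa$, and let $k=\lceil\alpha T/\delta^2\rceil+q$.

Write $I_J$ for the projection onto the coordinates in $J$, and set
$$\|Y\|_{(k)}=\max_{|J|\le k}\|YI_J\| .$$
We relax this norm using variables $b\in\mathbb R^T$ and $y\in\mathbb R^n$. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $q+2$ such that, whenever degrees permit,
$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}[(b_t^2-b_t)f]=0,\qquad\widetilde{\mathbb E}[gf^2]\ge0\ \text{ for }g\in\Big\{1,\ k-\sum_tb_t,\ 1-\|y\|^2\Big\}.$$
Such functionals satisfy the Cauchy–Schwarz inequality. Define
$$\|Y\|_{\rm sos}^2=\max_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}\sum_tb_t\langle y,Ye_t\rangle^2 .$$
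The right side is a maximum of positive semidefinite quadratic forms in $Y$, so $\|\cdot\|_{\rm sos}$ is a seminorm. Point evaluations show that $\|Y\|_{(k)}\le\|Y\|_{\rm sos}$. We work in the convex set
$$\mathcal K=\{Y:\ \|Y\|_\infty\le M,\ \ \|Y\|\le2\sigma,\ \ \|Y\|_{\rm sos}\le\delta^3\sigma\}.$$
The exponential-time variant takes $\kappa=1/2$ and uses $\|Y\|_{(k)}$ in place of $\|Y\|_{\rm sos}$.

**Algorithm.** Set $L_0=0$ and $\varepsilon_l=2^{1-l}\sqrt r\,\sigma$. For $l=0,\dots,m-1$, perform two steps.

1. *Outlier removal.* Let $S_l$ be an admissible matrix minimizing $\|X-P_\Omega L_l-S_l\|_F$.
2. *Subspace update.* Let $Q_l$ and $Q_l'$ project onto the orthogonal complements of $r$ leading left and right singular vectors of $L_l$. Let $L_{l+1}$ minimize $\|X-S_l-P_\Omega Y\|_F$ subject to
$$Y\in\mathcal K,\qquad\|Y-L_l\|_F\le\varepsilon_l,\qquad\|Q_lYQ_l'\|_*\le8\varepsilon_l^2/\sigma . \tag{4}$$
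Stop if (4) is infeasible.

The output is the last iterate $\widehat L$ and the span of its $r$ leading left singular vectors.

Step 1, an exact version of the row and column trimming in [7], is a maximum-weight bipartite $b$-matching. Step 2 is convex, with a separation oracle given by a semidefinite program of size $N^{O(q)}$, so the ellipsoid method applies. We analyze exact minimizers. Enlarging the constraints by a factor $1.01$, which places a ball around each feasible point, and allowing an objective error $\delta\sqrt p\,\varepsilon_l$ changes only absolute constants.

Let $\Pi$ and $\Pi'$ project onto the column spaces of $U$ and $W$, and put $Q=I-\Pi$ and $Q'=I-\Pi'$. The idea of the analysis is the identity
$$Y-L=\Pi(Y-L)+QY .$$
The columns of the first term lie in the true subspace, which contains no nearly sparse vector. The rows of the second lie in the row space of $Y$, which the algorithm controls. Hence neither term can hide on a set that is sparse in both rows and columns. Two lemmas make this precise.

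**Lemma 1.** *With probability $1-O(N^{-2})$, both of the following hold:*
$$\|L\|_{\rm sos}^2\le C_q\,n\Big[k+r^{1/q}(M^2+M\sqrt k)+\big(k\sqrt T\max(\sqrt T,r)\big)^{1/2}\log T\Big], \tag{5}$$
$$\|L\|_{\rm sos}^2\le2n(M^2+kM). \tag{6}$$

For either version of $\mathcal K$, define
$$\mathcal D(\varepsilon)=\{D=Y-L:\ Y\in\mathcal K,\ \ \|D\|_F\le2\varepsilon,\ \ \|QDQ'\|_*\le40\varepsilon^2/\sigma\}.$$

**Lemma 2.** *Let $2\alpha\le\beta$. With probability $1-O(1/N)$, if $L\in\mathcal K$, then for every $\varepsilon\in\{\varepsilon_l:l\ge-1\}$ and every $D\in\mathcal D(\varepsilon)$,*
$$\sqrt p\,\|D\|_F\le\|P_\Omega D\|_F+C\delta\sqrt p\,\varepsilon, \tag{7}$$
$$\|P_\Gamma D\|_F\le C\delta\sqrt p\,\varepsilon. \tag{8}$$
*Here $\Gamma$ is any subset of $\Omega$ with at most $2\alpha pn$ elements per column and $2\alpha pT$ per row.*

## III. Proof of Lemma 1

As in [13], we pass to a Schatten norm. The removal of repeated indices is inspired by Pisier's treatment of $p$-orthogonal sums [14].

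Work on the event (R-1) and fix $\widetilde{\mathbb E}$. Put
$$x=U^\top y/\|U\|,\qquad\Phi_t=w_tw_t^\top-I,\qquad Z=\sum_tb_t\Phi_t,\qquad f=\sum_tb_t\langle x,w_t\rangle^2 .$$
Since $\|y\|^2-\|x\|^2$ is a sum of squares, we may use the constraint $1-\|x\|^2\ge0$. Since $\|U\|^2\le2n$, it suffices to bound $\widetilde{\mathbb E}f$. Note that $\widetilde{\mathbb E}f\le k+\widetilde{\mathbb E}\,x^\top Zx$.

Let $\tau=\mathbb E\,\widetilde{\mathbb E}\operatorname{tr}$, where $\mathbb E$ averages over auxiliary randomness only. For a random symmetric $r\times r$ matrix $A$ with entries affine in $b$, put $|A|_q=\tau(A^q)^{1/q}$. Let $z=|Z|_q$.

**(P-1)** *We have $\widetilde{\mathbb E}\,x^\top Zx\le z$.*

Cauchy–Schwarz gives $(\widetilde{\mathbb E}\,x^\top Z^jx)^2\le\widetilde{\mathbb E}\,x^\top Z^{2j}x$ for $j\le q/2$. Iterating, and then using Lagrange's identity,
$$(\widetilde{\mathbb E}\,x^\top Zx)^q\le\widetilde{\mathbb E}\|Z^{q/2}x\|^2\le\widetilde{\mathbb E}\big[\|Z^{q/2}\|_F^2\|x\|^2\big]\le z^q .$$

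**(P-2)** *Hölder's inequality $|\tau(A_1\cdots A_q)|\le\prod_i|A_i|_q$ holds. In particular, $|\cdot|_q$ is a seminorm.*

This is the chessboard argument of [15]. By scaling, assume that all $|A_i|_q\le1$. Let $\mu$ be the maximum of $|\tau|$ over words of length $q$ in the $A_i$, and suppose $\mu>0$. Among the maximizing words, choose one with the longest cyclic run of a single letter, say of length $h$.

Rotate this word and write it as $BB'$, where $B$ has length $q/2$ and ends with $\min(h,q/2)$ letters of the run. Then
$$\mu^2\le\tau(BB^\top)\,\tau(B'^\top B').$$
Both products are words of length $q$, so both are maximizing. The word $BB^\top$ has a run of length at least $2\min(h,q/2)$, which forces $h=q$. Hence $\mu\le1$. The triangle inequality follows by expanding $(A+A')^q$.

**(P-3)** *If $G=\sum_tg_tb_t\Phi_t$ with independent standard Gaussian $g_t$, then*
$$|G|_q^2\le qM^2\big(r^{1/q}z+2kr^{2/q}\big). \tag{9}$$

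We check that the usual proof of the matrix Khintchine inequality uses only squares. With $A_t=b_t\Phi_t$, Gaussian integration by parts gives
$$\tau(G^q)=\sum_t\sum_{i+j=q-2}\tau(A_tG^iA_tG^j).$$
The binary form $\frac{q-1}2(\lambda^{q-2}+\mu^{q-2})-\sum_{i+j=q-2}\lambda^i\mu^j$ is nonnegative, hence a sum of squares of real forms. Substitute left and right multiplication by $G$ for $\lambda$ and $\mu$. These operators are self-adjoint and commute, so the resulting quadratic form at $A_t$ is a sum of squares in $b$. Therefore
$$\tau(G^q)\le(q-1)\,\tau\Big(\sum_tb_t\Phi_t^2\,G^{q-2}\Big).$$

Since $\|w_t\|\le M$, we have $\Phi_t^2\preceq M^2\Phi_t+2M^2I$. Using $b_t=b_t^2$ and $\sum_tb_t\le k$, we obtain
$$\tau(G^q)\le qM^2\big[\tau(ZG^{q-2})+2k\,\tau(G^{q-2})\big].$$
Insert identity factors, for which $|I|_q=r^{1/q}$, and apply (P-2). This gives (9).

**(P-4)** *Either $z\le C_qr^{1/q}(M^2+M\sqrt k)$, or*
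$$z^q\le2q^qk^{q/2}\,\mathbb E_\chi\|H_\chi\| . \tag{10}$$
Here $\chi:[T]\to[q]$ is a uniformly random coloring. For indices $t_i\in\chi^{-1}(i)$, the matrix $H_\chi$ has the entry $\operatorname{tr}(\Phi_{t_1}\cdots\Phi_{t_q})$ in row $(t_1,t_3,\dots)$ and column $(t_2,t_4,\dots)$.

If $z\le12q^2|G|_q$, then (9) gives the first alternative. Otherwise, set $Z_i=q\sum_{\chi(t)=i}b_t\Phi_t$. The difference $Z_i-Z$ is a combination of the $b_t\Phi_t$ with independent centered coefficients bounded by $q$. Symmetrization, contraction and Gaussian comparison hold for any seminorm [16]. They give
$$|Z_i-Z|_q\le2q\sqrt{\pi/2}\,|G|_q\le z/(4q).$$
Expanding the product and applying (P-2),
$$\tau(Z_1\cdots Z_q)\ge z^q\big[2-(1+\tfrac1{4q})^q\big]\ge z^q/2 .$$

For fixed $\chi$, we have $\operatorname{tr}(Z_1\cdots Z_q)=q^q\phi^\top H_\chi\psi$, where $\phi$ and $\psi$ list the monomials $b_{t_1}b_{t_3}\cdots$ and $b_{t_2}b_{t_4}\cdots$. Repeated use of $\sum_tb_t\le k$ bounds both $\widetilde{\mathbb E}\|\phi\|^2$ and $\widetilde{\mathbb E}\|\psi\|^2$ by $k^{q/2}$. Cauchy–Schwarz now gives (10).

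**(P-5)** *With probability at least $1-T^{-2}$ over $W$,*
$$\mathbb E_\chi\|H_\chi\|\le C_q(\log T)^q\big(\sqrt T\max(\sqrt T,r)\big)^{q/2}. \tag{11}$$

Fix $\chi$. Take independent copies $\tilde w_t$ of $w_t$, and set $u_t=(w_t+\tilde w_t)/\sqrt2$ and $u_t'=(w_t-\tilde w_t)/\sqrt2$. These vectors are independent standard Gaussians, and $\Phi_t=2\,\mathbb E[u_tu_t'^\top\mid W]$. By Jensen's inequality, the $L^h$ norm of $\|H_\chi\|$ is at most $2^q$ times that of $\|H'\|$, where $H'$ has entries
$$\sum_{j_1,\dots,j_q\in[r]}\ \prod_{i=1}^qu_{t_i}'(j_i)\,u_{t_{i+1}}(j_i),\qquad t_{q+1}=t_1 .$$
Enlarge every color class to size $T$ with fresh Gaussian vectors, which can only increase the norm. Then $H'$ is a decoupled Gaussian chaos of order $2q$, and Proposition 2 applies.

A flattening assigns each of the pairs $(t_i,j_i)$ and $(t_{i+1},j_i)$ to the row side or the column side. In addition, $t_i$ always appears on the row side for odd $i$ and on the column side for even $i$. Call an index *shared* if it appears on both sides. Up to zero rows and columns, the flattening is a tensor product of identity matrices for the shared indices and all-ones vectors for the others. Its squared norm is therefore $(Tr)^q$ divided by the product of the ranges of the shared indices.

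Each triple $(t_i,j_i,t_{i+1})$ contains a shared index. Indeed, if $t_i$ and $t_{i+1}$ are not shared, the two pairs containing $j_i$ lie on opposite sides. Each $t_i$ belongs to two triples and each $j_i$ to one, so the product of the shared ranges is at least $\min(\sqrt T,r)^q$. Thus every flattening has norm at most $(\sqrt T\max(\sqrt T,r))^{q/2}$.

Take $h=2\lceil\log T\rceil$. The flattenings have dimension $T^{O(q)}$, so their Schatten $h$-norms are within a factor $C_q$ of their spectral norms. Averaging over $\chi$ and applying Markov's inequality proves (11).

The event (11) does not depend on $\widetilde{\mathbb E}$. Hence (P-1), (P-4) and (P-5) prove (5).

**(P-6)** *We have $\widetilde{\mathbb E}f\le M^2+kM$.*

Put $\zeta_t=b_t\langle x,w_t\rangle$, so that $f=\|\zeta\|^2=x^\top W^\top\zeta$ modulo $b_t^2=b_t$. The squares $(b_{t'}\zeta_t\pm b_t\zeta_{t'})^2$ give $\pm2\zeta_t\zeta_{t'}\le b_{t'}\zeta_t^2+b_t\zeta_{t'}^2$ under $\widetilde{\mathbb E}$. By Cauchy–Schwarz and (R-1),
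$$(\widetilde{\mathbb E}f)^2\le\widetilde{\mathbb E}\,\zeta^\top WW^\top\zeta\le(M^2+kM)\,\widetilde{\mathbb E}f .$$
This proves (6). ∎

## IV. Proof of Lemma 2

The outliers may depend on $\Omega$, so all estimates must be uniform in $D$. We split $D$ into a tangent part, treated as in [17], a clipped matrix of small rank, and a negligible remainder.

Let $P_{\mathcal T}D=D-QDQ'$ be the projection onto the tangent space at $L$. Put $\Lambda=112M/\sqrt\beta$, and let $\operatorname{clip}$ truncate entries to $[-\Lambda,\Lambda]$. By (A-3), we may assume that $pn/(\Lambda^2\log N)$ exceeds any prescribed function of $\delta$.

For a scale $\varepsilon$, put $j=\lfloor40\varepsilon^2/(\delta\sigma)^2\rfloor$ and
$$\mathcal E_1=\{E:\operatorname{rank}E\le j,\ \|E\|_F\le2\varepsilon\},\qquad\mathcal E_2=\{E:\|E\|_*\le40\varepsilon^2/\sigma,\ \|E\|_F^2\le40\delta^2\varepsilon^2\}.$$
To each $E_1\in\mathcal E_1$ associate
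$$F=\operatorname{clip}E_1,\qquad\theta_i=\|e_i^\top E_1\|/\sqrt k,\qquad F'_{it}=(|F_{it}|-\theta_i)_+ .$$

### Stage I: Uniform sampling estimates

Fix $U,W$ satisfying (R-1). We show that, with probability $1-O(1/N)$, the following claims hold at all scales.

- **(C-1)** For all $E_2\in\mathcal E_2$, $\|P_\Omega\operatorname{clip}E_2\|_F^2\le41\delta^2p\varepsilon^2$.
- **(C-2)** For all $E_1\in\mathcal E_1$, $\big|\|P_\Omega F\|_F^2-p\|F\|_F^2\big|\le2\delta^2p\varepsilon^2$, and the same holds for $F'$.
- **(C-3)** For all $E_1\in\mathcal E_1$, $\|P_{\mathcal T}(P_\Omega-p)F\|_F\le2\delta^2p\varepsilon$.

If $\varepsilon\le\delta\sqrt p\,\sigma/40$, then $j=0$ and $\|E_2\|_F\le\|E_2\|_*\le\delta\sqrt p\,\varepsilon$, so the claims are trivial. Only $O(\log N)$ scales remain, and a failure probability of $O(N^{-2})$ at each one suffices.

*Proof of (C-1).* By Proposition 3(b), the expected supremum over $\mathcal E_2$ of the deviation of $\|P_\Omega\operatorname{clip}E_2\|_F^2$ from its mean is at most
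$$C\Lambda\sqrt{pT\log N}\,\frac{\varepsilon^2}\sigma=Cp\varepsilon^2\sqrt{\frac{\Lambda^2\log N}{pn}}\le\frac{\delta^2p\varepsilon^2}4 .$$
By the same proposition, the supremum exceeds $\delta^2p\varepsilon^2$ with probability at most $C\exp(-c\delta^2p\varepsilon^2/\Lambda^2)$. This is $O(N^{-2})$ because $p\varepsilon^2\ge c\delta^2p^2nT$.

*Proof of (C-2).* Assume $j\ge1$. By Proposition 3(d), $\mathcal E_1$ has an $\varepsilon N^{-3}$-net of log-cardinality at most
$$CjT\log N\le C\varepsilon^2\log N/(\delta^2n).$$
At a net point, Proposition 3(a) bounds the probability of a deviation above $\delta^2p\varepsilon^2$ by
$$C\exp(-c\delta^4p\varepsilon^2/\Lambda^2). \tag{12}$$
For $C_0$ large, the exponent exceeds the log-cardinality by at least $T\log N$, so a union bound applies. The maps $E_1\mapsto F$ and $E_1\mapsto F'$ are $2\sqrt T$-Lipschitz, and $p\ge1/N$. The estimate therefore extends to all of $\mathcal E_1$ with the stated constant.

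*Proof of (C-3).* Use the same net. By (R-3), each net point satisfies
$$\mathbb E\|P_{\mathcal T}(P_\Omega-p)F\|_F^2\le12pM^2\varepsilon^2/n .$$
This norm is thus at most $\delta^2p\varepsilon/2$ with probability at least $1/2$. For an independent copy $\Omega'$ of $\Omega$, it follows that
$$\mathbb P\Big(\max_{\rm net}\|P_{\mathcal T}(P_\Omega-p)F\|_F>\delta^2p\varepsilon\Big)\le2\,\mathbb P\Big(\max_{\rm net}\|P_{\mathcal T}(P_\Omega-P_{\Omega'})F\|_F>\tfrac12\delta^2p\varepsilon\Big).$$

Condition on the symmetric difference $\Delta=\Omega\triangle\Omega'$. Then $(P_\Omega-P_{\Omega'})F=\xi\circ P_\Delta F$, an entrywise product with independent signs. Apply (R-3) and (C-2) to both masks. Outside an event of probability $O(N^{-2})$, this gives $\|P_{\mathcal T}P_\Delta\|\le2\sqrt p$ and $\|P_\Delta F\|_F^2\le10p\varepsilon^2$ at all net points.

For such $\Delta$, the function $\xi\mapsto\|P_{\mathcal T}(\xi\circ P_\Delta F)\|_F$ is convex and $2\Lambda\sqrt p$-Lipschitz. Its mean is at most $(30pM^2/n)^{1/2}\varepsilon\le\delta^2p\varepsilon/4$. Proposition 3(c) gives the tail bound (12) again, and we conclude as for (C-2).

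### Stage II: Decomposition of the error

Assume (R-1)–(R-3), (C-1)–(C-3) and $L\in\mathcal K$. Let $D\in\mathcal D(\varepsilon)$, so that $\|D\|_\infty\le2M$ and $\|D\|\le4\sigma$. Write
$$D=A+B+E,\qquad A=\Pi D,\quad B=QD\Pi',\quad E=QDQ' .$$
Split $E=E_1+E_2$, where $E_1$ retains the singular values above $\delta^2\sigma$. The nuclear norm bound gives $E_1\in\mathcal E_1$ and $E_2\in\mathcal E_2$. Put $D_1=A+B$ and $R=D-D_1-F$. We claim that
$$\|R\|_F\le C\delta\varepsilon,\qquad\|P_\Omega R\|_F\le C\delta\sqrt p\,\varepsilon. \tag{13}$$

At an entry where $|D_1|\le\Lambda/4$, we have $|E|\le2M+\Lambda/4\le\Lambda$, and so
$$|R|=|\operatorname{clip}E-\operatorname{clip}E_1|\le2|\operatorname{clip}E_2| .$$
At any other entry, $|R|\le2M+|D_1|+\Lambda\le6|D_1|$. Hence, entrywise,
$$|R|\le2|\operatorname{clip}E_2|+12|A|\,\mathbf 1_{\{|A|>\Lambda/8\}}+12|B|\,\mathbf 1_{\{|B|>\Lambda/8\}} . \tag{14}$$

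The columns of $A$ lie in the column space of $U$ and have norm at most $2M\sqrt n$. The rows of $B$ lie in the column space of $W$, and row $i$ has norm at most
$$2M\sqrt T+\|\Pi e_i\|\,\|D\|\le7M\sqrt T .$$
By the first inequality of (R-2) and the choice of $\Lambda$, at most $\beta pn$ observed entries in a column of $A$ exceed $\Lambda/8$ in modulus. Likewise, at most $\beta pT$ observed entries in a row of $B$ do so.

The second inequality of (R-2) now bounds the last two terms of (14) on $\Omega$ by $C\delta\sqrt p\,\varepsilon$ in Frobenius norm. Its unsampled version bounds them on the whole matrix by $C\delta\varepsilon$. The first term is bounded by (C-1) and the definition of $\mathcal E_2$. This proves (13).

### Stage III: The two inequalities

By (R-3), (C-2) and (C-3),
$$\big|\|P_\Omega(D_1+F)\|_F^2-p\|D_1+F\|_F^2\big|\le C\delta^2p\varepsilon^2 .$$
Together with (13), this proves (7).

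For (8), apply (R-2) to the columns of $A$ and the rows of $B$ to get $\|P_\Gamma D_1\|_F\le C\delta\sqrt p\,\varepsilon$. In view of (13), it remains to treat $F$.

Let $|J|\le k$. Since $\|LI_J\|\le\delta^3\sigma$ and $\sigma_r(L)\ge\sigma/2$, we have $\|\Pi'I_J\|\le2\delta^3$. Therefore
$$\|EI_J\|\le\|DI_J\|+\|D\|\,\|\Pi'I_J\|\le10\delta^3\sigma .$$
Every vector $u$ in the row space of $E_1$ equals $E^\top u'$ for some $u'$ with $\|u'\|\le\|u\|/(\delta^2\sigma)$. Thus $\|I_Ju\|\le10\delta\|u\|$.

At most $k$ entries of row $i$ of $E_1$ exceed $\theta_i$ in modulus, so $\|F'\|_F\le10\delta\|E_1\|_F\le20\delta\varepsilon$. Finally, $|F_{it}|\le\theta_i+F'_{it}$. Using (C-2) and $k\ge\alpha T/\delta^2$, we obtain
$$\|P_\Gamma F\|_F\le\Big(2\alpha pT\sum_i\theta_i^2\Big)^{1/2}+\|P_\Omega F'\|_F\le C\delta\sqrt p\,\varepsilon .$$
This proves (8). ∎

## V. Proof of Theorem 1

### Stage I: The true matrix belongs to $\mathcal K$

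Take $c_0=\min(\beta\delta^2/2,\,1/10)$ and $c_\kappa\le c_0$, so that Lemma 2 applies. The entrywise and spectral constraints follow from (R-1).

If $r\le N^{1-\kappa}$, then $r^{1/q}\le T^{\kappa/4}$, and hence $r^{1/q}(M^2+M\sqrt k)=o(T)$. By (2) and (5),
$$\|L\|_{\rm sos}^2/\sigma^2\le C_q\big(c_\kappa/\delta^2+\sqrt{c_\kappa}/\delta\big)+o(1).$$
If $r>N^{1-\kappa}$, then (A-3) gives $M^2=o(T)$. By (2) and (6), the same ratio is at most $Cc_\kappa/\delta^2+o(1)$. In both cases it is below $\delta^6$ when $c_\kappa$ is small enough.

For part (b), we have $k\le\beta T$. The unsampled version of (R-2) gives $\|L\|_{(k)}\le\|L\|\delta^3/2\le\delta^3\sigma$.

### Stage II: Each iteration halves the error bound

Put $\nu=\|P_\Omega V\|_F$ and $D_l=L_l-L$. Consider the statement
$$\|D_l\|_F\le\varepsilon_l\quad\text{and}\quad D_l\in\mathcal D(\varepsilon_{l-1}). \tag{15}$$
It holds for $l=0$, because $0\in\mathcal K$ and $QLQ'=0$. Assume that it holds for $l$ and that $\varepsilon:=\varepsilon_l\ge24\nu/\sqrt p$.

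*Outlier removal.* Let $\Gamma$ be the union of the supports of $S$ and $S_l$. We have $X-P_\Omega L_l=S+P_\Omega(V-D_l)$. The residuals of $S$ and $S_l$ agree outside $\Gamma$, so the optimality of $S_l$ and (8) give
$$\|S_l-S\|_F\le2\|P_\Gamma(V-D_l)\|_F\le C\delta\sqrt p\,\varepsilon+2\nu. \tag{16}$$

*Feasibility of $L$.* The Eckart–Young theorem gives $\|Q_lL_l\|_F\le\varepsilon$, so $\|Q_lL\|_F\le2\varepsilon$. Similarly, $\|LQ_l'\|_F\le2\varepsilon$. Since $\sigma_r(L)\ge\sigma/2$,
$$\|Q_l\Pi\|_F\le4\varepsilon/\sigma,\qquad\|\Pi'Q_l'\|_F\le4\varepsilon/\sigma. \tag{17}$$
Consequently $\|Q_lLQ_l'\|_*\le\|Q_lL\|_F\|\Pi'Q_l'\|_F\le8\varepsilon^2/\sigma$, and $L$ satisfies (4).

*The new error.* Write $D=D_{l+1}$. Then $\|D\|_F\le2\varepsilon$ and $\|Q_lDQ_l'\|_*\le16\varepsilon^2/\sigma$. The projections $Q$ and $Q_l$ have equal rank, so
$$\|Q-Q_l\|_F=\sqrt2\,\|Q_l\Pi\|_F\le6\varepsilon/\sigma,$$
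and likewise for $Q'-Q_l'$. The identity
$$QDQ'=Q_lDQ_l'+(Q-Q_l)DQ'+Q_lD(Q'-Q_l')$$
gives $\|QDQ'\|_*\le40\varepsilon^2/\sigma$. Thus $D\in\mathcal D(\varepsilon)$.

The optimality of $L_{l+1}$ gives $\|P_\Omega D\|_F\le2(\|S_l-S\|_F+\nu)$. By (7) and (16),
$$\|D\|_F\le C\delta\varepsilon+6\nu/\sqrt p .$$
Fix $\delta$ so that $C\delta\le1/4$. Then $\|D\|_F\le\varepsilon/2$, which proves (15) for $l+1$.

### Stage III: The output

Let $l^*$ be the smaller of $m$ and the first index with $\varepsilon_l<24\nu/\sqrt p$. Then (15) holds at $l^*$. By (4), all later iterations together move the estimate by at most $2\varepsilon_{l^*}$. Hence
$$\|\widehat L-L\|_F\le3\varepsilon_{l^*}\le3\varepsilon_m+72\nu/\sqrt p .$$
The argument for (17), applied to $\widehat L$, gives the bound on $\|\sin\Theta\|_F$. ∎

## VI. Proof of Theorem 2

We split a single instance of the planted problem between the two factors, so that their hidden directions agree. Take
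$$n_0=n+T,\qquad d=r+1,\qquad\rho=\alpha/2 .$$
Given an $n_0\times d$ matrix $A$, let $A_1$ be its first $n$ rows and $A_2$ its last $T$ rows. Draw $\Omega$ and form $P_\Omega(A_1A_2^\top)$.

Under $\mathsf P_0$, this is $X_0$. Under $\mathsf P_1$, write $A_1=[\,U\;\;a_1\,]O$ and $A_2=[\,W\;\;a_2\,]O$. Then
$$A_1A_2^\top=UW^\top+a_1a_2^\top .$$
This is exactly model (1) with $S=P_\Omega(a_1a_2^\top)$: one fixed sparse pattern appears in a random subset of the vectors.

The outlier counts in a column and a row are dominated by binomial variables with means $\alpha pn/2$ and $\alpha pT/2$. Since $\alpha p\min(n,T)\ge\alpha r\ge\sqrt N$, Chernoff's bound shows that $S$ is admissible with probability $1-o(1)$. Similarly, $a_1$ is nonzero and has at most $\alpha n$ nonzero entries with probability $1-o(1)$.

### Stage I: Low-degree tests

We follow the Hermite calculation of [3]. Condition on $\Omega$, so that $f$ is a polynomial of degree at most $2\ell$ in $A$. Under $\mathsf P_1$ there is a uniform unit vector $x$ with $Ax=a$, and the rows of $A$ are standard Gaussian on $x^\perp$.

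Let $h_j$ be the orthonormal Hermite polynomials, and let $\eta_j$ be the mean of $h_j$ at an entry of $a$. For a standard Gaussian vector $g$ and unit vectors $x,x'$, we have $\mathbb E\,h_j(\langle g,x\rangle)h_{j'}(\langle g,x'\rangle)=\mathbf 1_{\{j=j'\}}\langle x,x'\rangle^j$. Expanding $f$ and applying Cauchy–Schwarz therefore gives
$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0(f)\sum_{\mathbf j\in\mathbb N^{n_0}:\ 1\le|\mathbf j|\le2\ell}\mathbb E\langle x,x'\rangle^{|\mathbf j|}\prod_i\eta_{j_i}^2, \tag{18}$$
where $x'$ is an independent copy of $x$.

The odd coefficients vanish, and
$$\eta_{2u}=\frac{\sqrt{(2u)!}}{2^uu!}\Big[\rho(\rho^{-1}-1)^u+(1-\rho)(-1)^u\Big].$$
Thus $\eta_2=0$ and $|\eta_{2u}|\le2\rho^{1-u}$ for $u\ge2$.

A contributing $\mathbf j$ with $|\mathbf j|=2u$ has $s\le u/2$ nonzero entries, and there are at most $n_0^s\binom{u-1}{s-1}$ such vectors. Also, $\mathbb E\langle x,x'\rangle^{2u}\le(u/d)^u$ and $4\rho^2n_0\ge1$. The total contribution of degree $2u$ is therefore at most
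$$\Big(\frac ud\Big)^u2^u(4\rho^2n_0)^{u/2}\rho^{-2u}\le\vartheta^u,\qquad\vartheta=\frac{8\sqrt2\,\ell\sqrt N}{\alpha r}\le\frac12 .$$
The sum over $u\ge2$ is at most $2\vartheta^2$. Taking square roots in (18) and averaging over $\Omega$ proves (a).

### Stage II: Polynomial-time algorithms

Run the algorithm on $P_\Omega(A_1A_2^\top)$. The column space of $A_1$ has dimension $r+1$, so it contains a unit vector $u$ orthogonal to the returned subspace. Declare $\mathsf P_1$ if the $\lfloor\alpha n\rfloor$ entries of $u$ of largest modulus have Euclidean norm above $1/2$.

Under $\mathsf P_0$, apply the unsampled version of (R-2) at rank $r+1$. With probability $1-o(1)$, it bounds this norm by $1/4$ for every possible $u$.

Under $\mathsf P_1$, the same property for $U$ gives $\|\Pi a_1\|\le\|a_1\|/4$ with probability $1-o(1)$. If $\|\sin\Theta\|\le1/2$, then $\|\Pi u\|\le1/2$. Since $Qu$ is parallel to $Qa_1$,
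$$\frac{|\langle u,a_1\rangle|}{\|a_1\|}\ge\frac{\sqrt3}2\cdot\frac{\sqrt{15}}4-\frac12\cdot\frac14>\frac12 .$$
The test then declares $\mathsf P_1$.

Its advantage is thus at least $\mathbb P(\|\sin\Theta\|\le1/2)-o(1)$. For large $N$ we have $d\le n_0/2$ and $\rho d\ge n_0^{1/2+\kappa/2}$, so (PSV) forces this probability to tend to zero. ∎

## VII. Technical Propositions

This section collects the standard facts used above. As in Section II, $n\le T=N$.

**Proposition 1** *(Regularity). There is an absolute constant $C_1$ with the following property. For each $\delta\in(0,1/2]$ there is $\beta\in(0,1)$ such that, under (A-1) and (A-3) with $C_0$ large enough, the following hold with probability $1-O(N^{-2})$.*

- **(R-1)** *The singular values of $U/\sqrt n$ and $W/\sqrt T$ lie in $[0.9,1.1]$. The row norms of $U$ and $W$, the entries of $L$, and the off-diagonal entries of $WW^\top$ are at most $M$ in modulus.*
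- **(R-2)** *Let $\Omega_t$ be the observed set in column $t$. For every $t$, every $u$ in the column space of $U$, and every $J\subset\Omega_t$ with $|J|\le\beta pn$,*
$$\|I_{\Omega_t}u\|\le2\sqrt p\,\|u\|,\qquad\|I_Ju\|\le\tfrac12\delta^3\sqrt p\,\|u\| .$$
*The analogous statement holds for $W$ and the rows of $\Omega$. Both also hold in the unsampled version, with $p=1$ and all entries observed.*
- **(R-3)** *$\|P_{\mathcal T}(e_ie_t^\top)\|_F^2\le3M^2/n$ for all $i,t$, and $\|P_{\mathcal T}(P_\Omega-p)P_{\mathcal T}\|\le\delta^2p$.*

*The probability bound for (R-3) also holds conditionally on any $U,W$ satisfying (R-1).*

*Proof.* The singular values of an $s\times r$ standard Gaussian matrix lie within $\sqrt r+\lambda$ of $\sqrt s$, except with probability $2e^{-\lambda^2/2}$ [18]. Together with scalar Bernstein bounds, this gives (R-1).

For (R-2), condition on $\Omega$. Chernoff's bound gives $|\Omega_t|\le2pn$ for all $t$, so each column has at most $(2e/\beta)^{\beta pn}$ relevant subsets $J$. Apply the singular value bound to the corresponding rows of $U$, with $\lambda^2=2\beta pn\log(2e/\beta)+8\log N$, and take $\beta$ small. For $\Omega_t$ itself, use $\lambda^2=8\log N$. The other versions are proved in the same way.

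The first part of (R-3) follows from $\|P_{\mathcal T}(e_ie_t^\top)\|_F^2\le\|\Pi e_i\|^2+\|\Pi'e_t\|^2$. The operator in the second part is a sum of independent centered terms of norm at most $3M^2/n$, with variance parameter at most $3pM^2/n$. The matrix Bernstein inequality [18] and (A-3) give the bound. ∎

**Proposition 2** *(Iterated noncommutative Khintchine inequality [19], [20]). Let*
$$H=\sum_{e_1,\dots,e_s}g^{(1)}_{e_1}\cdots g^{(s)}_{e_s}A_{e_1\dots e_s},$$
*with independent standard Gaussian variables and fixed matrices $A_{e_1\dots e_s}$. For $J\subset[s]$, the flattening $A_J$ is the block matrix with these blocks, whose block rows are indexed by $(e_i)_{i\in J}$ and block columns by $(e_i)_{i\notin J}$. For even $h\ge2$, the Schatten norms satisfy*
$$\big(\mathbb E\|H\|_{S_h}^h\big)^{1/h}\le(C\sqrt h)^s\max_J\|A_J\|_{S_h}.$$

**Proposition 3** *(Concentration and covering).*

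*(a) Bernstein's inequality [21]. If $\|F\|_\infty\le\Lambda$ and $\|F\|_F\le a$, then*
$$\mathbb P\Big(\big|\|P_\Omega F\|_F^2-p\|F\|_F^2\big|>u\Big)\le C\exp\Big(-\frac{cu^2}{\Lambda^2(pa^2+u)}\Big).$$

*(b) Let $\Xi$ be the supremum of this deviation over $F=\operatorname{clip}E$ with $\|E\|_F\le a$ and $\|E\|_*\le a_*$. Then $\mathbb P(\Xi>2\mathbb E\Xi+u)$ obeys the same bound. If $pT\ge\log N$, then $\mathbb E\Xi\le C\Lambda a_*\sqrt{pT\log N}$.*

*(c) A convex $K$-Lipschitz function of independent signs exceeds its mean by $u$ with probability at most $Ce^{-cu^2/K^2}$ [21].*

*(d) For $j\ge1$ and $\eta<1$, the $n\times T$ matrices of rank at most $j$ in the Frobenius unit ball have an $\eta$-net of size at most $(C/\eta)^{CjT}$ [22].*

In (b), the tail bound is Talagrand's inequality for empirical processes [21]. For the mean, symmetrization and contraction [16] give $\mathbb E\Xi\le8\Lambda a_*\mathbb E\|P_\Omega\xi\|$, where $\xi$ is a matrix of independent signs. The matrix Bernstein inequality gives $\mathbb E\|P_\Omega\xi\|\le C\sqrt{pT\log N}$.
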